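\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\wb}{\mathrm{wb}}
\newcommand{\Hal}{\mathcal{H}}

\title{Meridional ranks and welded bridge numbers of virtual knots are not computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no algorithm computes the meridional rank or the welded bridge number of a virtual knot from its Gauss code. For a fixed integer $N$, we construct a computable sequence of virtual knots, all with first bridge number $N+1$, for which it is undecidable whether these two invariants equal $N$ or $N+1$. In particular, no algorithm decides whether a virtual knot satisfies the equality in the meridional rank conjecture. It also follows that the bridge number and the meridional rank of a knotted torus in the 4-sphere are not computable.
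\end{abstract}

\section{Introduction}
A knot in 3-space can be stored as a finite list of symbols, its Gauss code. Allowing codes that do not come from planar diagrams leads to Kauffman's virtual knots \cite{Kauffman}. Allowing one more move leads to welded knots, which describe knotted tori in 4-space \cite{Satoh}. Many invariants of these objects are defined as a minimum over infinitely many descriptions. A search will eventually meet an optimal description, but it is not clear that one can ever know when to stop.

The bridge number is such an invariant, and for a virtual knot $K$ it has several versions. The \textit{first bridge number} $b_1(K)$ counts overbridges, and the \textit{second bridge number} $b_2(K)$ counts local maxima \cite{NS}. The \textit{welded bridge number} $\wb(K)$ of Boden and Gaudreau \cite{BG} counts overbridges up to welded equivalence. The algebraic version is the \textit{meridional rank} $\mu(K)$, the least number of meridians generating the knot group. We have
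\[
\mu(K)\le \wb(K)\le b_1(K)\le b_2(K).
\]
The meridional rank conjecture of Cappell and Shaneson predicts that all four agree on classical knots.

In practice, one computes these numbers by matching an upper bound with a lower bound. Upper bounds come from Wirtinger numbers \cite{BKVV,Pong}, and lower bounds come from quotients of the knot group and from colorings \cite{BKM}. Pongtanapaisan, Vo and Nguyen \cite{PVN} labeled over a million virtual Gauss codes in this way. They pointed out that no general algorithm is known for any version of the bridge number. They trained classifiers on classical knots to predict it, and with it the meridional rank, and proposed to pursue this for virtual knots. There are reasons to expect an algorithm: Coward gave one for the bridge number of hyperbolic classical knots \cite{Coward}, and virtual knots can be recognized algorithmically \cite{MI}.

We show that for $\mu$ and $\wb$ there is no algorithm. Theorem \ref{thm:main} gives an integer $N$, a non-recursive set $\Hal\subset\mathbb N$, and a computable sequence of virtual knots $K_n$ such that
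\[
b_1(K_n)=N+1,\qquad \mu(K_n)=\wb(K_n)=\begin{cases}N& n\in\Hal,\\ N+1& n\notin\Hal.\end{cases}
\]
Thus, even when the first bridge number is supplied, any program that predicts the meridional rank fails on infinitely many virtual knots. We make no claim about the computability of $b_1$ or $b_2$, or about classical knots.

The closest earlier results concern larger classes of groups. The rank of a finitely presented group is not computable, even for hyperbolic groups \cite{BMS}. Gonz\'alez-Acu\~na, Gordon and Simon found many unsolvable problems about groups of higher-dimensional knots and of knotted surfaces of unrestricted genus \cite{GGS}. Constructions of this kind add relations freely. In contrast, a virtual knot group is normally generated by one element and has a Wirtinger presentation with no more relations than generators \cite{Kim}. Once the generators have been made conjugate, only one relation remains, and it must say that a meridian commutes with some element. We use that single relation to make two large subgroups commute, in such a way that the meridian has a component in each. Mihailova's fiber product construction \cite{Mihailova} can then be carried out with meridians. The remaining steps each add as many generators as relations.

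\subsection*{Plan of the paper}
In Section \ref{sec:prelim}, we recall the invariants and explain how we build and modify diagrams. In Section \ref{sec:product}, we find a virtual knot group in which one cannot decide whether a given list of meridians generates. In Section \ref{sec:trees}, we convert this question about one list into a question about rank. In Section \ref{sec:main}, we construct the knots $K_n$ and prove the main theorem. Section \ref{sec:concl} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}
We write $g^h=h^{-1}gh$ and $[g,h]=g^{-1}g^h$.

\subsection{Gauss diagrams and their groups}
We draw a Gauss code as a \textit{Gauss diagram}. This is an oriented circle with one signed arrow for each crossing, whose \textit{tail} is the overpass and whose \textit{head} is the underpass. The heads cut the circle into \textit{strands}. A head \textit{spells} the letter $z^{\epsilon}$ if its arrow has sign $\epsilon$ and its tail lies on the strand $z$.

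The group $G(D)$ of a diagram $D$ is generated by the strands. A head that spells $z^\epsilon$ and separates a strand $x$ from the next strand $x'$ gives the relation $x'=x^{z^\epsilon}$. A \textit{meridian} is a conjugate of a generator.

A \textit{virtual knot} is a Gauss diagram up to Reidemeister moves. Two diagrams are \textit{welded equivalent} if they are related by Reidemeister moves and exchanges of adjacent tails. The group and its meridians are invariants of welded equivalence. We exchange adjacent tails without comment, and we use two further welded moves (see \cite{MY}).
\begin{enumerate}
\item[(C)] Insert or delete two consecutive heads spelling $z^{\epsilon}z^{-\epsilon}$, with no tail between them.
\item[(S)] Suppose that one head gives the relation $x'=x^{z^\epsilon}$. Replace a \textit{different} head spelling $x'^{\,\delta}$ by three heads spelling $z^{-\epsilon}x^\delta z^{\epsilon}$, or a different head spelling $x^\delta$ by three heads spelling $z^{\epsilon}x'^{\,\delta}z^{-\epsilon}$.
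\end{enumerate}
Move (C) is the second Reidemeister move. Move (S) combines the second and the third, and slides a tail past the head of another arrow.

\subsection{The bridge numbers and the meridional rank}
\begin{definition}
An \textit{overbridge} is a strand that carries a tail. For a virtual knot $K$, let $b_1(K)$ be the least number of overbridges in a diagram of $K$, and let $\wb(K)$ be the least number in a diagram welded equivalent to $K$. Let $\mu(K)$ be the least number of meridians that generate the group of $K$.
\end{definition}

The overbridges generate the group, so $\mu\le\wb\le b_1$. For upper bounds, we color some strands, called \textit{seeds}. If the tail of an arrow lies on a colored strand and one of the two strands at its head is colored, then a \textit{coloring move} colors the other one.

\begin{theorem}[Pongtanapaisan \cite{Pong}]\label{thm:wirt}
If coloring moves extend $b$ seeds to a whole diagram of $K$, then $b_1(K)\le b$.
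\end{theorem}

For lower bounds, we use the following remark.

\begin{lemma}\label{lem:even}
Suppose that the group of $K$ maps onto $Q\rtimes\Z/2$, and that meridians map to involutions outside $Q$. Then $\mu(K)\ge 1+\operatorname{rank}Q$.
\end{lemma}
\begin{proof}
If such involutions $\tau_0,\dots,\tau_j$ generate $Q\rtimes \Z/2$, then $\tau_0\tau_1,\dots,\tau_0\tau_j$ generate $Q$.
\end{proof}

\subsection{Fingers: from presentations to diagrams}
\begin{definition}
To insert a \textit{finger} with \textit{label} $p$ on a strand $x$, take a small interval of $x$ that contains no tails. Place on it heads spelling the word $p$, then an interval $y$ called the \textit{tip}, and then heads spelling $p^{-1}$. The two arrows that come from one letter of $p$ are \textit{partners}, and their tails are placed next to each other. Several fingers may be inserted at once. Their letters may be old strands or new tips, and a tail on an old strand is placed outside the new fingers.
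\end{definition}

The strand after the finger equals $x$ in the group. Hence the finger adds one generator $y$ and one relation $y=x^p$.

A \textit{star diagram} consists of an interval $t$, followed by fingers with tips $x_1,\dots,x_r$, followed by heads spelling a word $\lambda$. All tails lie on $t,x_1,\dots,x_r$. Its group is
\begin{equation}\label{eq:star}
\langle t,x_1,\dots,x_r\mid x_1=t^{p_1},\dots,x_r=t^{p_r},\ [t,\lambda]=1\rangle,
\end{equation}
and any words $p_j,\lambda$ in these generators can occur.

We will need to change labels. Some care is required, since (S) does not let a tail pass its own head.

\begin{lemma}\label{lem:rewrite}
Insert several fingers into a diagram $D$. Suppose that one of them, $F$, has label $pp''$, where $p$ is a word in the strands of $D$ and $p''$ is a word in the tips of the other new fingers. Let $p'$ be a word in the strands of $D$ with $p'=p$ in $G(D)$. Then replacing $p$ by $p'$ is a welded equivalence, wherever the new tails are placed on their strands outside the new fingers.
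\end{lemma}
\begin{proof}
We can pass from $p$ to $p'$ by free insertions, free cancellations, and substitutions given by the Wirtinger relations of $D$. Each step is a move (C) or (S) on both halves of $F$, provided that the tails involved lie on the correct side of each new finger. It therefore suffices to carry the tails of two partners in $F$ across any new finger.

A tail can cross a finger that does not contain its head. Indeed, it slides past heads spelling a word and then the inverse word, and the letters that are created cancel by (C).

It remains to cross $F$ itself. Let $w$ be its current label and $y$ its tip, so that $y$ does not occur in $w$. Suppose that the two tails lie at a point $P$ just before $F$, and let $P'$ be a point just after $F$. Using (C), insert a finger $F'$ between $F$ and $P'$, with tip $y'$. Its label $w'$ is a copy of $w$, except that the two tails in question are at $P'$.

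Every tail on $y$ has its head outside $F$ and $F'$. Slide such a tail forward to $y'$. Its head, which spelled $y^\delta$, is replaced by heads spelling
\[
w^{-1}w'\,y'^{\,\delta}\,w'^{-1}w.
\]
These heads are outside $F$ and $F'$, so those of their tails that lie at $P'$ can be carried back to $P$. The word then reduces to $y'^{\,\delta}$ by (C). Once every tail on $y$ has been moved, we delete $F$ by (C). What remains is the required diagram.
\end{proof}

\section{Commuting subgroups: an undecidable generation problem}\label{sec:product}
Consider the words
\[
t=uv^{-1},\qquad \xi=u^9s^{18},\qquad \eta=s^{-10}v^{-15},
\]
and the group
\[
L=\langle u,s,v\mid u^4=s^5,\ v^7=s^9,\ [t,\eta]=1\rangle .
\]
The next proof uses a standard way of producing Wirtinger presentations; compare \cite{Yoshikawa}.

\begin{lemma}\label{lem:L}
The group $L$ is the group of a star diagram, with $t$ as in \eqref{eq:star}.
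\end{lemma}
\begin{proof}
Substitute $u=tv$. Say that a word in $t,v,s$ has \textit{type} $(a,b)$ if it freely reduces to $v^as^{-b}$ when $t$ is deleted. If $\rho,\rho'$ have types $(a,b),(a',b')$, then $(\rho^{-1}\rho')^{s^b}$ has type $(a'-a,b'-b)$, and it can replace $\rho'$ as a relator. Applying this repeatedly to the first two relators of $L$ gives
\[
(4,5),(7,9)\ \to\ (4,5),(3,4)\ \to\ (1,1),(3,4)\ \to\ (1,1),(0,1)\ \to\ (1,0),(0,1).
\]
The resulting two relations express $v$ and $s$ as products of conjugates of $t^{\pm1}$. Introduce a generator $x_j$ for each conjugate of $t$ that appears, together with its defining relation. The two relations now express $v$ and $s$ as words in the $x_j$. Eliminating $v$ and $s$ leaves a presentation of the form \eqref{eq:star}.
\end{proof}

In $L$ we have
\[
\xi\eta=u\,(u^8s^8v^{-14})\,v^{-1}=uv^{-1}=t,
\]
so the last relation says that $\xi$ commutes with $\eta$. Moreover, $s^5=u^4$ commutes with $\xi$, and $s^9=v^7$ commutes with $\eta$. Therefore the subgroups
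\[
A=\langle\xi,s^9\rangle,\qquad B=\langle\eta,s^5\rangle
\]
commute elementwise. In particular, $\xi^a\eta^b=t^{ab}$ is a meridian for all $a\in A$ and $b\in B$.

To see that $A$ and $B$ are large, consider the hyperbolic triangle groups
\[
\Delta_1=\langle U,S\mid U^4,S^5,(US^{-2})^2\rangle,\qquad
\Delta_2=\langle V,S\mid V^7,S^9,(VS)^2\rangle .
\]
Define $\pi_i:L\to\Delta_i$ by
\[
\pi_1:(u,s,v)\mapsto(U,S,S^2),\qquad \pi_2:(u,s,v)\mapsto(S^{-1},S,V).
\]
Both maps respect the first two relations. They respect the third because $\pi_1(\eta)=1$ and $\pi_2(\xi)=1$. The map $\pi_1$ kills $B$ and sends $u^9,s^9\in A$ to generators of $\Delta_1$. The map $\pi_2$ kills $A$ and sends $v^{15},s^5\in B$ to generators of $\Delta_2$. The elements $\pi_1(\xi)=\pi_1(t)$ and $\pi_2(\eta)=\pi_2(t)$ are half-turns of the hyperbolic plane.

Let $\bar L$ be the image of $L$ in $\Delta_1\times\Delta_2\times\Z/2$, where meridians map nontrivially to the last factor. We denote images in $\bar L$ by bars. The group $\bar L$ is residually finite and nonabelian, and $\bar t$ has order two.

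The next proposition adapts Mihailova's construction \cite{Mihailova} to meridians.

\begin{proposition}\label{prop:member}
There are a subgroup $M\le L$ generated by finitely many meridians including $t$, a computable sequence of elements $\kappa_n\in L$, and a non-recursive set $\Hal$, such that
\[
n\in\Hal\ \Longrightarrow\ \kappa_n\in M,\qquad\qquad n\notin\Hal\ \Longrightarrow\ \bar t^{\,\bar\kappa_n}\notin\bar M .
\]
\end{proposition}
\begin{proof}
Take a finitely presented group with unsolvable word problem \cite{LS}. For each generator, amalgamate a dihedral group along its rotation subgroup, so that the generator becomes a product of two involutions. We obtain a finitely presented group $\Gamma_0$ with unsolvable word problem, generated by involutions $z_1,\dots,z_\ell$. List all words in these generators as $\nu_1,\nu_2,\dots$, and put $\Hal=\{n:\nu_n=1\}$. Let $\Gamma=\langle z_0\mid z_0^2\rangle*\Gamma_0$, and fix a finite set $\mathcal R$ of defining relators for $\Gamma$.

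The half-turn $\pi_i(t)$ has $\ell+1$ conjugates in $\Delta_i$ that generate the free product of $\ell+1$ groups of order two. Indeed, the centers of its conjugates accumulate on the whole circle at infinity, and the ping-pong lemma applies to centers close to $\ell+1$ distinct ideal points. After conjugating, we may assume that one of them is $\pi_i(t)$. We can therefore choose $A$-conjugates $\xi=\xi_0,\dots,\xi_\ell$ and $B$-conjugates $\eta=\eta_0,\dots,\eta_\ell$ whose images under $\pi_1$ and $\pi_2$, respectively, have this property. For a word $\rho$ in the $z_i$, let $\rho(\eta)$ be the same word in the $\eta_i$. Put
\[
M=\big\langle\, \xi_i\eta_i,\ \ \xi_i\eta_i^{\rho(\eta)}\ :\ 0\le i\le\ell,\ \rho\in\mathcal R\,\big\rangle,
\qquad \kappa_n=\xi\,\eta^{\nu_n(\eta)} .
\]

Let $B_0=\langle\eta_0,\dots,\eta_\ell\rangle$. Conjugation by $\xi_i\eta_i$ acts on $B_0$ as conjugation by $\eta_i$, so $M\cap B_0$ is normal in $B_0$. It contains every $[\eta_i,\rho(\eta)]$, so each $\rho(\eta)$ is central in $B_0/(M\cap B_0)$. If $n\in\Hal$, then $\nu_n(\eta)$ is central there as well. Hence $\kappa_n=t\,[\eta,\nu_n(\eta)]\in M$.

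By the choice of the $\xi_i$ and $\eta_i$, there are homomorphisms $\psi_1,\psi_2$ from $\langle\bar\xi_i,\bar\eta_i:0\le i\le\ell\rangle$ to $\Gamma$ with
\[
\psi_1(\bar\xi_i)=\psi_2(\bar\eta_i)=z_i,\qquad \psi_1(\bar\eta_i)=\psi_2(\bar\xi_i)=1 .
\]
They agree on $\bar M$. They send $\bar t^{\,\bar\kappa_n}$ to $z_0$ and to $z_0^{z}$, where $z=z_0^{\nu_n}$. If $n\notin\Hal$, then $z$ does not commute with $z_0$ in the free product $\Gamma$, so these two values differ.
\end{proof}

We now pass from membership to generation. For direct products of free groups, the generation problem was shown to be unsolvable by Miller \cite{Miller}. We need a version for meridians.

Choose meridians $g_1,\dots,g_q$ that generate $L$ together with $t$, and satisfy $\bar g_j\ne\bar t$. This can be arranged: some $\bar g_i$ does not commute with $\bar t$, and we replace any $g_j$ with $\bar g_j=\bar t$ by $g_j^{g_i}$. Adding one finger to the diagram of Lemma \ref{lem:L} gives a star diagram $D$ with group
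\[
L_1=\langle L,d\mid d=t^{(dt)^q}\rangle .
\]
Let $\Pi=\langle t,d\mid t^2,d^2,(dt)^{2q+1}\rangle$ be the symmetry group of a regular $(2q+1)$-gon. The new relation holds in $\Pi$, so $L_1$ maps onto
\[
\bar L_1=\bar L*_{\langle t\rangle}\Pi=E\rtimes\langle t\rangle .
\]
Here we write $t$ also for its image, and $E$ is the kernel of the map to $\Z/2$ that is nontrivial on meridians. The group $E$ is the free product of an index two subgroup of $\bar L$ with $\Z/(2q+1)$. Hence $E$ is residually finite.

For each $n$, let $m_1,\dots,m_k\in L_1$ be the following list of meridians: the generators of $M$, the element $d^{\kappa_n}$, and the elements $g_j^{(dt)^j}$ for $1\le j\le q$. We pad the list with copies of $t$, so that $k$ is even and $k\ge4$. The number $k$ does not depend on $n$.

\begin{proposition}\label{prop:gen}
The elements $t,d,m_1,\dots,m_k$ always generate $L_1$. If $n\in\Hal$, then $t,m_1,\dots,m_k$ generate $L_1$. If $n\notin\Hal$, then the images of $t,m_1,\dots,m_k$ do not generate $\bar L_1$.
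\end{proposition}
\begin{proof}
From $t$, $d$ and the $m_i$ we recover all the $g_j$. If $n\in\Hal$, we recover $d$ from $d^{\kappa_n}$, since $\kappa_n\in M$.

Let $n\notin\Hal$. We build a right action of $\bar L_1$ with a point $o$ that is fixed by $t,m_1,\dots,m_k$ but not by $d$. Each piece below is attached along a single $\langle t\rangle$-orbit.

Begin with the $\bar L$-set $\bar M\backslash\bar L$, and let $o$ be the trivial coset. By Proposition \ref{prop:member}, the point $o'=o\bar\kappa_n^{-1}$ is not fixed by $t$. Attach the vertex set of a $(2q+1)$-gon, with its $\Pi$-action, identifying $o'$ with the vertex fixed by $d$. Then $d^{\kappa_n}$ fixes $o$.

Attach a second polygon, identifying $o$ with the vertex fixed by $t$. Then $d$ moves $o$. The vertices $o_j=o(dt)^{-j}$, for $1\le j\le q$, lie in distinct $\langle t\rangle$-orbits of size two. For each $j$, attach the $\bar L$-set $\langle\bar g_j\rangle\backslash\bar L$, identifying its trivial coset with $o_j$. This is possible because $\bar g_j$ is an involution different from $\bar t$. Then $g_j^{(dt)^j}$ fixes $o$.

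Finally, whenever a $\langle t\rangle$-orbit carries only one of the two actions, attach to it the induced orbit of the other group, and repeat indefinitely. The union carries actions of $\bar L$ and $\Pi$ that agree on $t$, and hence an action of $\bar L_1$.
\end{proof}

\section{Estimation from trees: from generation to rank}\label{sec:trees}
Proposition \ref{prop:gen} concerns one list of meridians, whereas the meridional rank is a minimum over all lists. In this section, we enlarge the group so that the given list decides the rank.

Let $F$ be the free group on $c_1,\dots,c_k$, and let $\iota$ be the automorphism that inverts each $c_i$. Choose $k$ distinct triples $(\alpha_i,\beta_i,\gamma_i)$ in $\{2,\dots,k\}^3$, and put
\[
\Omega=[c_1,c_2]\cdots[c_{k-1},c_k],\qquad
w_i=[[[\Omega,c_{\alpha_i}],c_{\beta_i}],c_{\gamma_i}],\qquad
f_i=\iota(w_i)\,c_i^9\,w_i^{-1}.
\]
Note that $\iota(f_i)=f_i^{-1}$. Let
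\[
R=\langle c_1,\dots,c_k\mid f_1,\dots,f_k\rangle .
\]
Then $H_1(R;\F_3)=\F_3^k$. The next proof uses the method of non-overlapping leading monomials, as in the work of Anick and Labute \cite{Anick,Labute}.

\begin{lemma}\label{lem:free}
If $j<k$, then any $j$ elements of $R$ that are linearly independent in $H_1(R;\F_3)$ freely generate a free group.
\end{lemma}
\begin{proof}
We use the Magnus embedding $c_i\mapsto1+X_i$ of $F$ in the ring of noncommutative power series over $\F_3$. Brackets of polynomials denote ring commutators. Put
\[
\omega=[X_1,X_2]+\dots+[X_{k-1},X_k],\qquad P_i=[[[\omega,X_{\alpha_i}],X_{\beta_i}],X_{\gamma_i}] .
\]
Up to terms of degree greater than five, $\iota(w_i)=w_i^{-1}=1-P_i$. Also $c_i^9=1+X_i^9$. Hence $\phi_i=f_i-1$ has lowest homogeneous part $-2P_i=P_i$.

\medskip
\textbf{Claim}: If a nonzero series lies in the ideal $I$ generated by the $\phi_i$, then its lowest homogeneous part lies in the ideal $(\omega)$.

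\medskip
Work modulo all monomials above a fixed large degree. Order monomials by increasing degree, and then lexicographically with $X_1$ first. The \textit{leading monomial} of an element is the earliest one that occurs in it. The leading monomial of $\phi_i$ is
\[
W_i=X_1X_2X_{\alpha_i}X_{\beta_i}X_{\gamma_i},
\]
with coefficient one. The $W_i$ are distinct, and $X_1$ occurs only at the beginning of each. Thus two different occurrences of these words in a monomial are disjoint.

The ideal $I$ is spanned by the elements $a\phi_ib$, where $a,b$ are monomials. Two of these with the same leading monomial differ by
\[
a\phi_ibW_{i'}b'-aW_ib\phi_{i'}b'=a\phi_ib(W_{i'}-\phi_{i'})b'-a(W_i-\phi_i)b\phi_{i'}b',
\]
which is a combination of such elements with later leading monomials. By induction, $I$ is spanned by a family of elements $a\phi_ib$ with distinct leading monomials. In a nontrivial combination of this family, the terms of least degree cannot cancel. The lowest homogeneous part is therefore a combination of elements $aP_ib\in(\omega)$. This proves the claim.

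\medskip
Lift the $j$ given elements to $F$, and let $Y_1,\dots,Y_j$ be the linear parts of their expansions. These are linearly independent. A nontrivial word in the lifts expands as $1+Q(Y_1,\dots,Y_j)$ plus higher terms, where $Q$ is a nonzero homogeneous polynomial. If the word is trivial in $R$, then $Q(Y_1,\dots,Y_j)\in(\omega)$ by the claim.

The symplectic group acts transitively on hyperplanes. So, after a linear change of variables preserving $\omega$, we may assume that no $Y_i$ involves $X_1$. The monomial $X_1X_2$ does not overlap itself. As above, it follows that the leading monomial of every nonzero element of $(\omega)$ contains $X_1X_2$. This is a contradiction.
\end{proof}

We also use a theorem of Gerstenhaber and Rothaus \cite{GR}. Suppose that we add $k$ generators and $k$ relations to a finite group, and that the matrix of exponent sums of the new generators has nonzero determinant. Then the finite group embeds in the new group. By passing to finite quotients, the same holds for residually finite groups.

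\begin{proposition}\label{prop:rank}
Let $E$ be a residually finite group, let $e_1,\dots,e_k\in E$, and put
\[
E^*=\langle E,c_1,\dots,c_k\mid f_1=e_1,\dots,f_k=e_k\rangle .
\]
Then $\operatorname{rank}E^*\ge k$. If $e_1,\dots,e_k$ do not generate $E$, then $\operatorname{rank}E^*\ge k+1$.
\end{proposition}
\begin{proof}
Killing $E$ maps $E^*$ onto $R$, which gives the first statement.

Suppose that $J=\langle e_1,\dots,e_k\rangle$ is a proper subgroup of $E$. Define $J^*$ in the same way as $E^*$, with $J$ in place of $E$. The exponent matrix is nine times the identity, so $J$ embeds in $J^*$. Also $J\neq J^*$, because $R\ne1$. Hence
\[
E^*=E*_JJ^*
\]
acts on its Bass--Serre tree $T$ with one orbit of edges and no global fixed point. The conjugates of $E$, and so all edge stabilizers, map trivially to $R$.

Assume that $\varphi:\Phi\to E^*$ is onto, where $\Phi$ is free of rank $k$. The composite $\Phi\to R$ is an isomorphism on $H_1(\,\cdot\,;\F_3)$. By Lemma \ref{lem:free}, it is injective on every proper free factor of $\Phi$.

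Consider $\Phi$-trees $T'$ with finitely many orbits of edges, trivial edge stabilizers, and an equivariant map $T'\to T$ sending edges to edges. A subdivided Cayley tree is an example. Choose $T'$ with the fewest orbits of edges. Its vertex stabilizers are free factors of $\Phi$. They are proper, since $E^*$ has no fixed point in $T$. Consequently,
\begin{equation}\label{eq:inj}
\text{every vertex stabilizer of $T'$ maps injectively to $R$.}
\end{equation}

The map $T'\to T$ is onto. If it is injective, then $\varphi^{-1}(E)$ is a vertex stabilizer of $T'$. This group is nontrivial and maps trivially to $R$, contradicting \eqref{eq:inj}.

Otherwise, two distinct edges with a common vertex have the same image. If they lie in different orbits, we fold them together equivariantly \cite{BF}. This gives a tree over $T$ with trivial edge stabilizers and fewer orbits of edges, which is impossible. So some $g\ne1$ takes one edge to the other. The action preserves the two types of vertices of $T$, so $g$ fixes the common vertex. But $\varphi(g)$ fixes an edge of $T$, so $g$ maps trivially to $R$. This again contradicts \eqref{eq:inj}.
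\end{proof}

\section{Construction of the knots}\label{sec:main}
\subsection{Prescribing the first bridge number}
We first show that exchanges of tails let us prescribe $b_1$ without changing $\mu$ or $\wb$.

\begin{proposition}\label{prop:b1}
From a diagram with at most $b$ overbridges, where $b\ge2$, one can construct a welded equivalent virtual knot $K$ with $b_1(K)=b$.
\end{proposition}
\begin{proof}
Divide the circle into consecutive intervals $O_1,U_1,\dots,O_b,U_b$, with all tails in the $O_i$ and all heads in the $U_i$. Switching all crossings exchanges heads and tails, and preserves $b_1$. A Fox 3-coloring of the switched diagram is determined by the colors $\theta_i\in\F_3$ of the intervals $U_i$. The conditions are $\theta_i=\ell_i(\theta_1,\dots,\theta_b)$. Here $\ell_i$ is obtained from $\theta_{i-1}$, with indices taken modulo $b$, by applying a reflection $\theta\mapsto2\theta_j-\theta$ for each arrow from $O_i$ to $U_j$, in order. It is a linear form with coefficient sum one.

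For $j\neq j'$, use (C) to add two arrows from the end of $O_i$ to $U_j$, and two from the end of $O_i$ to $U_{j'}$. Interleave their tails in the order $j,j',j,j'$. This adds $4(\theta_{j'}-\theta_j)=\theta_{j'}-\theta_j$ to $\ell_i$ and does not change the other forms. By repeating this, we make $\ell_i=\theta_i$ for all $i$.

The switched knot now has $3^b$ colorings. A coloring is determined by its values on the overbridges, so $b_1(K)\ge b$. The diagram still has at most $b$ overbridges.
\end{proof}

\subsection{The diagrams}
Let $x_1,\dots,x_r$ be the tips of the star diagram $D$ of Section \ref{sec:product}, and let $p_1,\dots,p_r$ be their labels. One of these tips is $d$. Given $n$, write $m_i=t^{a_i}$, where $a_i$ is a word in $t,x_1,\dots,x_r$ computed from $n$. Take new letters $y_1,\dots,y_k$, and let $h_i$ be the word $w_ic_i^{-4}$ with $ty_j$ substituted for each $c_j$.

Let $D_n$ be the star diagram obtained from $D$ by adding fingers with tips $y_i$ and labels $a_ih_i$. Then
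\begin{equation}\label{eq:Dn}
G(D_n)=\langle L_1,y_1,\dots,y_k\mid h_iy_ih_i^{-1}=m_i\ \ (1\le i\le k)\rangle .
\end{equation}

The diagrams $D_n$ would suffice for the meridional rank. To control the welded bridge number too, we insert two more fingers for each $j\le r$:
\begin{itemize}
\item a finger $F_j$ on the strand $x_j$, with tip $\zeta_j$ and label $p_j^{-1}\zeta_j'$;
\item a finger $F_j'$ with tip $\zeta_j'$ and label $\zeta_j$.
\end{itemize}
The fingers $F_1',\dots,F_r'$ are placed one after another at the end of the strand $t$, after all of its tails. Call the result $\widehat D_n$. Since $x_j=t^{p_j}$, we have
\begin{equation}\label{eq:hat}
G(\widehat D_n)=\langle G(D_n),\ \zeta_j,\zeta_j'\mid \zeta_j=t^{\zeta_j'},\ \zeta_j'=t^{\zeta_j}\ \ (1\le j\le r)\rangle .
\end{equation}
Finally, put $N=1+k+r$. This number does not depend on $n$.

\begin{theorem}\label{thm:main}
There are an integer $N$, a non-recursive set $\Hal\subset\mathbb N$, and an algorithm that produces from $n$ a Gauss code of a virtual knot $K_n$, such that $b_1(K_n)=N+1$ and
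\[
\mu(K_n)=\wb(K_n)=\begin{cases}N& \text{if } n\in\Hal,\\ N+1&\text{if } n\notin\Hal.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $\Hal$ be the set from Proposition \ref{prop:member}. Put $\delta=0$ if $n\in\Hal$, and $\delta=1$ otherwise.

\medskip
\textbf{Claim 1}: $\mu(\widehat D_n)\ge N+\delta$.

\medskip
Write the image of $m_i$ in $\bar L_1=E\rtimes\langle t\rangle$ as $te_i$, with $e_i\in E$. This image is an involution, so conjugation by $t$ inverts $e_i$. Form the group $E^*$ of Proposition \ref{prop:rank}. Since $\iota(f_i)=f_i^{-1}$, the action of $t$ on $E$ extends to an involution of $E^*$ that inverts each $c_i$. In $E^*\rtimes\langle t\rangle$ we have
\[
(w_ic_i^{-4})\,tc_i\,(w_ic_i^{-4})^{-1}=t\,\iota(w_i)\,c_i^{9}\,w_i^{-1}=te_i .
\]
So the assignment $y_i\mapsto tc_i$ respects \eqref{eq:Dn}.

Let $Q=E^**\langle\sigma_1\rangle*\dots*\langle\sigma_r\rangle$, where each $\sigma_j$ has order three and is inverted by $t$. The assignment $\zeta_j\mapsto t\sigma_j$, $\zeta_j'\mapsto t\sigma_j^{-1}$ respects \eqref{eq:hat}. We obtain a map from $G(\widehat D_n)$ onto $Q\rtimes\langle t\rangle$.

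If $n\notin\Hal$, then the $e_i$ do not generate $E$, by Proposition \ref{prop:gen}. Hence Proposition \ref{prop:rank} and Grushko's theorem \cite{LS} give, in both cases,
\[
\operatorname{rank}Q=\operatorname{rank}E^*+r\ge k+\delta+r .
\]
The claim follows from Lemma \ref{lem:even}.

\medskip
\textbf{Claim 2}: $\wb(\widehat D_n)\le N+\delta$.

\medskip
Let $\Sigma$ consist of $t,y_1,\dots,y_k$, together with $d$ if $n\notin\Hal$. By \eqref{eq:Dn}, the subgroup generated by $\Sigma$ contains every $m_i$. By Proposition \ref{prop:gen}, it is all of $G(D_n)$.

We regard $\Sigma$ as a set of strands of $\widehat D_n$. For $t$ we take the piece before $F_1'$, and for $d$ we take either piece. The label of $F_j$ does not contain its own tip. By Lemma \ref{lem:rewrite}, we may therefore replace $p_j^{-1}$ in this label by a word whose tails all lie on the strands in $\Sigma$. Do this for every $j$.

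Take $\Sigma\cup\{\zeta_1,\dots,\zeta_r\}$ as seeds. There are $N+\delta$ of them. Starting from $t$, coloring moves pass through $F_1',\dots,F_r'$ and color every $\zeta_j'$. Now all the arrows of $F_j$ have colored tails. Starting from $\zeta_j$, coloring moves pass through both halves of $F_j$ and color both pieces of $x_j$. At this point every tail in the diagram lies on a colored strand, so the coloring extends to the whole circle. The claim follows from Theorem \ref{thm:wirt}.

\medskip
The two claims show that $\mu(\widehat D_n)=\wb(\widehat D_n)=N+\delta$. To produce $K_n$, enumerate the diagrams welded equivalent to $\widehat D_n$ until one with at most $N+1$ overbridges appears. By Claim 2, this happens for every $n$. Then apply Proposition \ref{prop:b1} with $b=N+1$.
\end{proof}

\subsection{Consequences}
\begin{corollary}
No algorithm computes $\mu(K)$ or $\wb(K)$ from a Gauss code of a virtual knot $K$. No algorithm decides whether $\mu(K)=b_1(K)$, or whether $\wb(K)=b_1(K)$.
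\end{corollary}
\begin{proof}
Applied to $K_n$, any such algorithm would decide membership in $\Hal$.
\end{proof}

\begin{corollary}
Let $f$ be a computable function. There is a diagram, with $c$ crossings say, such that every sequence of welded moves taking it to a diagram with the fewest overbridges passes through a diagram with more than $f(c)$ crossings.
\end{corollary}
\begin{proof}
Otherwise a finite search would compute $\wb$.
\end{proof}

The \textit{bridge number} of a knotted surface in $S^4$ is the least number of local minima of a Morse height function on an isotopic surface. It is at least the meridional rank of the surface; see \cite{JP}.

\begin{corollary}
Neither the bridge number nor the meridional rank of a knotted torus in $S^4$ is computable, even for ribbon tori.
\end{corollary}
\begin{proof}
Satoh's Tube map \cite{Satoh} constructs a ribbon torus from a diagram. The torus depends only on the welded class, and has the same group and meridians. A diagram with $b$ overbridges gives a torus made from a trivial link of $b$ spheres by attaching $b$ tubes, so this torus has bridge number at most $b$ (see also \cite{JP}). Both invariants of $\mathrm{Tube}(K_n)$ therefore lie between $\mu(K_n)$ and $\wb(K_n)$, which are equal.
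\end{proof}

\section{Conclusions}\label{sec:concl}
We have shown that two of the four invariants $\mu\le\wb\le b_1\le b_2$ cannot be computed for virtual knots. The same knots limit the method of matching bounds. A search over generating sets eventually finds the sharp upper bound for $\mu$. Hence no enumerable family of computable lower bounds for $\mu$ is sharp on every $K_n$.

Several questions remain. Our two cases differ by one, so we do not rule out an algorithm that estimates the meridional rank with bounded error. We have also made no attempt to keep $N$ small. In particular, our argument does not settle whether one can recognize virtual knots with infinite cyclic group. Finally, the relation $[t,\eta]=1$ is the one that closes the knot, and it is not available for ribbon 2-spheres. It would be interesting to know whether the meridional rank of a knotted 2-sphere is computable.

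\end{document}
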